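# The Exact Value of a Secret Key in Differentially-Private Multi-Tier Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In multi-tier federated learning (FL) with differential privacy (DP), every maximal trusted subtree adds its own noise. With $m$ such subtrees, the aggregate carries $m$ times the noise variance that a single curator would need. We determine how far pre-shared secret keys can reduce this factor. Suppose the model dimension $M$ grows, each subtree holds many more than $M$ records, and $\delta$ is small. Then a key of $(m-1)MR$ bits lowers the factor to exactly
$$1+(m-1)\,4^{-R}.$$
The lower bound covers every interactive $(\epsilon,\delta)$-DP protocol, with unlimited communication and computation. One upward pass through relays that only add attains it. If each subtree instead shares $MR$ bits with a trusted server behind the relays, the same formula holds within a factor $1+O(\log m/m)$. The formula also gives the optimal stationarity gap for smooth non-convex losses with non-degenerate critical points, with one key covering the whole training run.

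## I. Introduction

Multi-tier FL routes model updates through edge servers, only some of which can be trusted. The M²FDP method of Chen, Lin, Han and Brinton [1], which extends hierarchical DP [2], adds Gaussian noise wherever an update leaves a trusted subtree. It also treats every server above an insecure one as insecure. A few curious relays near the devices can therefore cancel the benefit of trustworthy upper tiers.

Encryption is the natural remedy. DP is an information-theoretic guarantee, however, so a key cannot be stretched by a pseudorandom generator. Key length becomes a resource, and we ask:

> ***How much of the noise in a multi-tier network can any protocol remove with a given number of secret bits?***

**Related Works**: Without keys, lower bounds for distributed private aggregation and estimation are known up to constant or logarithmic factors in several trust models [3]–[5]. With real-valued secret randomness, correlated noise approaches central accuracy [6]–[8]. These results describe the two ends of our curve.

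Key size has been characterized for exact secure summation [9], including summation with a permitted amount of information leakage [10]. It has also been studied for local DP when the key holder must recover a discrete input [11]. To our knowledge, the trade-off between key length and aggregation error under DP has not been determined. Closest to our constant is [12], which proves that Gaussian noise is asymptotically optimal among additive mechanisms for a single curator.

We borrow several ideas. Our protocol imitates the anti-correlated Gaussian noise of [6], [7] by Wyner's soft covering [14], [15]. Our lower bound tests along random directions, as in [13], and uses Stein's expression for the gain of a shrinkage estimator [16].

**Main contributions**:

- We give a one-pass keyed aggregation protocol that keeps the linear relays of [1] (Sec. III).
- We prove a lower bound that matches it, including the constant, for all interactive protocols (Sec. IV). At zero key length, it shows that no protocol improves on the noise placement of [1].
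- We derive the optimal stationarity gap for training, and show that a whole run needs only the key of one aggregation (Sec. IV). We then evaluate the formula on the network of [1] (Sec. V).

## II. Preliminaries and System Model

We describe the privacy notion (Sec. II-A), the network (Sec. II-B), and the two tasks (Sec. II-C).

### A. Differential Privacy

Two datasets are adjacent if they differ in one record. A random variable $\Pi$ is $(\epsilon,\delta)$-DP if
$$\Pr_{\mathcal D}[\Pi\in E]\le e^\epsilon\Pr_{\mathcal D'}[\Pi\in E]+\delta$$
for all events $E$ and all adjacent $\mathcal D,\mathcal D'$. We fix $\epsilon>0$ and $\delta\in(0,1)$.

**Gaussian Mechanism**: Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Define
$$f(t)=\Phi\Big(\frac{\sqrt t}{2}-\frac{\epsilon}{\sqrt t}\Big)-e^\epsilon\,\Phi\Big(-\frac{\sqrt t}{2}-\frac{\epsilon}{\sqrt t}\Big),\qquad f(0)=0,\quad f(\infty)=1.$$
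A Gaussian mechanism has *parameter* $t$ if adjacent datasets give means at squared Mahalanobis distance at most $t$. It is then $(\epsilon,f(t))$-DP (Fact 1). Define $t_0$ and $\sigma$ by
$$f(t_0)=\delta,\qquad \sigma^2=1/t_0.$$
Thus $\sigma^2$ is the Gaussian variance that a single curator needs at unit sensitivity.

### B. Multi-Tier Network System Model

**System Architecture**: Consider a tree of any depth with the secure and insecure labels of [1]. A *domain* is a maximal secure subtree. A device with an insecure parent is a domain by itself. There are $m\ge2$ domains, each holding at least $n$ records, and $N$ records in total. Each domain acts as one party. We also allow a trusted server, such as the cloud, which holds no data and is reachable only through insecure relays.

A protocol runs for any finite number of rounds. Each message is a measurable function of its sender's data, private coins and keys, the public coins, and earlier messages.

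**Threat Model**: The adversary sees the transcript $\Pi$. This consists of the public coins, all messages sent outside the domains, and the final output. The protocol is *private* if $\Pi$ is $(\epsilon,\delta)$-DP. Key holders do not collude with the adversary. Allowing collusion would leave our lower bounds valid.

**Keys**: Keys are discrete random variables independent of the data. We consider two arrangements of *rate* $R\ge0$.

- *Group key*: a secret $K$ of Shannon entropy at most $(m-1)MR$ bits, available to every domain and the trusted server. This includes every way of distributing correlated keys with that joint entropy.
- *Server keys*: each domain $j$ shares with the trusted server a key $K_j$ of entropy at most $MR$ bits.

### C. Machine Learning Model

**Aggregation**: Records are vectors in $\mathbb R^M$ of norm at most $1/2$. The sum $x_j$ of the records in domain $j$ therefore has unit sensitivity. The error of an output $\hat s$ is
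$$\sup_{\mathcal D}\ \frac1M\,\mathbb E\Big\|\hat s-\sum_j x_j\Big\|^2 .$$
Let $V_{\rm grp}(R)$ and $V_{\rm srv}(R)$ be the infima of this error over private protocols in the two arrangements.

**Training**: The global loss is $F(w)=\frac1N\sum_z\ell(w;z)$ on $\mathbb R^M$. This is the objective of [1] for a balanced tree with equal device datasets.

A loss is *smooth* if $\|\nabla\ell\|\le G$ and $\nabla^2\ell$ is bounded and Lipschitz, uniformly in $z$. A dataset is *$\mu$-regular* if $F(0)-\inf F\le1/\mu$, and $\|\nabla^2F(w)^{-1}\|\le1/\mu$ wherever $\|\nabla F(w)\|\le\mu$. Convexity is not assumed. Privacy is required on all datasets.

## III. Proposed Methodology

We state the protocol (Sec. III-A) and then calibrate its noise (Sec. III-B).

### A. Keyed Aggregation

Each domain adds a small private noise and a mask selected by the key. The masks disappear from the final sum.

> **Algorithm 1: Keyed multi-tier aggregation**
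>
> **Input**: a variance $d$ and fixed public codebooks.
>
> 1. Domain $j$ uses its key to look up a mask $\zeta_j\in\mathbb R^M$, and draws $\xi_j\sim\mathcal N(0,dI_M)$.
> 2. It sends $y_j=x_j+\zeta_j+\xi_j$ upward. Each relay forwards the sum of its inputs.
> 3. *Group key*: every codeword satisfies $\sum_j\zeta_j=0$. Output $\sum_jy_j$.
> 4. *Server keys*: the server publishes $W=\sum_j\zeta_j+\xi_0$, where $\xi_0\sim\mathcal N(0,dI_M)$. Output $\sum_jy_j-W$.

The output error is a centered Gaussian. Its variance per coordinate is $md$ with a group key and $(m+1)d$ with server keys.

### B. DP Mechanism

**Proposition 1.** *Fix $d>0$ and $\rho\le1$. Suppose $\rho>4^{-R}$ for a group key, or $\rho>(m+1)^{1/m}4^{-R}$ for server keys. There are codebooks for which the transcript of Algorithm 1 is within total variation $o(1)$, as $M\to\infty$, of a post-processed Gaussian mechanism with parameter*
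$$t=\frac{1+(m-1)\rho}{md}. \tag{1}$$
*The approximation is uniform over inputs. In particular, the protocol is private for large $M$ if $t<t_0$.*

Without masks, (1) holds exactly with $\rho=1$, and no key is needed.

## IV. Optimality Analysis

### A. Analysis Assumptions

The parameters $m,\epsilon,\delta,R$ are fixed as $M\to\infty$. Put $t_*=2\sqrt{1+\epsilon^2}-2$.

**Assumption 1** (Small $\delta$). $\ m\big[\delta+(1+\ln m)\,t_0f'(t_0)\big]<f(t_*)$.

**Assumption 2** (Large domains). $\ n/M\to\infty$.

### B. Preliminary Quantities

Differentiation gives
$$f'(t)=\frac{\phi(\sqrt t/2-\epsilon/\sqrt t)}{2\sqrt t},\qquad (\ln f')'(t)=\frac{4\epsilon^2-4t-t^2}{8t^2}.$$
Hence $f$ is increasing, and it is convex on $[0,t_*]$. Since $tf'(t)\to0$ as $t\to0$, Assumption 1 holds for all sufficiently small $\delta$. Define
$$\Gamma(R)=1+(m-1)4^{-R},\qquad c_m=\Big(1+\frac1m\Big)(m+1)^{1/m}=1+O\Big(\frac{\log m}{m}\Big).$$

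### C. The Optimal Trade-off

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\lim_{M\to\infty}V_{\rm grp}(R)=\underbrace{\sigma^2}_{(a)}+\underbrace{(m-1)4^{-R}\sigma^2}_{(b)}=\sigma^2\Gamma(R),$$
*and*
$$\sigma^2\Gamma(R)-o(1)\ \le\ V_{\rm srv}(R)\ \le\ c_m\,\sigma^2\Gamma(R)+o(1).$$

Term (a) is the error of a single curator. Term (b) is the cost of the insecure relays, and each additional unit of key rate divides it by four. The hierarchy and the trust pattern enter only through $m$.

At $R=0$ the optimum is $m\sigma^2$. Independent Gaussian noise at the top of each domain, as in [1], is therefore optimal once its variance is calibrated exactly. Interaction, nonlinear processing and a trustworthy server above the relays give no asymptotic gain. Letting $R\downarrow0$ shows that keys of $o(M)$ bits give none either.

To come within a factor $1+\eta\le m$ of a curator, the group-key rate must be $\frac12\log_2\frac{m-1}{\eta}$, and this rate suffices. It does not depend on $\epsilon$, $\delta$ or the number of records.

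For the lower bound, we observe that the transcript confines the domain sums to one small ball per key value. A Hardy inequality turns this volume constraint into a lower bound on Fisher information. That alone does not contradict $(\epsilon,\delta)$-DP, which permits unbounded information on rare events. A minimax argument supplies one vector field that witnesses the bound with high probability, and this field yields a test between adjacent datasets.

**Corollary 1.** *Let Assumption 1 hold, fix $\eta\in(0,1)$, and let $M$ be sufficiently large. Consider private training protocols that use one group key of rate $R$ for the entire run, and put*
$$\mathcal E=(2G/N)^2M\sigma^2\,\Gamma(R).$$

1. *For every smooth loss, every $\mu>0$ and all sufficiently large $n$, some protocol has $\mathbb E\|\nabla F(\hat w)\|^2\le(1+\eta)\mathcal E$ on every $\mu$-regular dataset.*
2. *For some convex smooth loss, some $\mu>0$ and all sufficiently large $n$, every protocol has $\mathbb E\|\nabla F(\hat w)\|^2\ge(1-\eta)\mathcal E$ on some $\mu$-regular dataset.*

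## V. Numerical Evaluation

The default network in [1] has 50 devices under 10 edge servers, with $\epsilon=1$ and $\delta=10^{-5}$. Here $\sigma\approx3.73$, $t_0f'(t_0)\approx8.3\times10^{-5}$ and $f(t_*)\approx0.096$. Assumption 1 thus holds for all $m\le150$. The table gives the limiting factor $\Gamma(R)$. These are values of the formula, not simulations.

| Secure edge servers | $m$ | $R=0$ | $R=1$ | $R=2$ | $R=3$ | $R=4$ |
|---|---|---|---|---|---|---|
| 0 | 50 | 50 | 13.25 | 4.06 | 1.77 | 1.19 |
| 5 | 30 | 30 | 8.25 | 2.81 | 1.45 | 1.11 |
| 10 | 10 | 10 | 3.25 | 1.56 | 1.14 | 1.04 |

Securing all ten edge servers is worth as much as a group key of rate $\frac12\log_2(49/9)\approx1.22$.

## VI. Conclusion

A group key of rate $R$ reduces the noise factor of multi-tier private aggregation from $m$ to $1+(m-1)4^{-R}$, and no protocol does better. The result is asymptotic, and our codebooks have exponential size. Efficient codebooks, domains with $O(M)$ records, and the remaining factor $c_m$ for server keys are left open.

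## Appendix

### Notation Used in the Proofs

Vectors in $\mathbb R^{mM}$ have one block per domain. Let $u^{(j)}$ have $u$ in block $j$ and zeros elsewhere. Let $P_\perp$ project onto the vectors whose blocks sum to zero. This subspace has dimension $M'=(m-1)M$. Put $P_\parallel=I-P_\perp$.

For a fixed $\tau>0$, let $Z\sim\mathcal N(0,\tau I_{mM})$ be independent of everything else. Given a bounded measurable map $g(\pi,y)\in\mathbb R^{mM}$, evaluate it at $(\pi,x+Z)$ and define the following functions of $(\pi,x)$:
$$v_j=\mathbb E_Z\,g_j,\qquad S_j=\frac{\|v_j\|^2}{M},\qquad A_j=\frac{\mathbb E_Z\langle g_j,Z_j\rangle}{\tau M},$$
$$\Psi_g=\mathbb E_Z\Big[\frac2\tau\langle g,Z\rangle-\|g\|^2\Big]=\frac{mM}{\tau}-\mathbb E_Z\Big\|g-\frac Z\tau\Big\|^2. \tag{2}$$
Jensen's inequality gives
$$\Psi_g\le M\sum_j(2A_j-S_j). \tag{3}$$
Implied constants may depend on $\tau$ and the fixed parameters.

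### A. Proofs of Proposition 1, Theorem 1 and Corollary 1

**Proof of Proposition 1.** Put $d'=d(1/\rho-1)$.

*Group key.* Consider an ideal mask $\zeta\sim\mathcal N(0,d'P_\perp)$. Then $\zeta+\xi$ has covariance $dP_\parallel+(d/\rho)P_\perp$. Since $\|P_\parallel u^{(j)}\|^2=\|u\|^2/m$, releasing $x+\zeta+\xi$ is a Gaussian mechanism with parameter (1).

In an orthonormal basis of the zero-sum subspace, the map $\zeta\mapsto\zeta+P_\perp\xi$ consists of $M'$ uses of a Gaussian channel. Its mutual information is $\frac12\log_2(1/\rho)<R$ per use. By Fact 2, a codebook indexed by at most $M'R$ bits reproduces its output law within $o(1)$. The component $P_\parallel\xi$ is independent and unchanged.

*Server keys.* Consider independent ideal masks $\zeta_j\sim\mathcal N(0,d'I_M)$. The transcript is a function of $x+P_\perp\zeta+\xi$ and the independent pair $(P_\parallel\zeta,\xi_0)$. It is therefore a post-processing of the same Gaussian mechanism.

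In one coordinate, write $O=(\zeta_1+\xi_1,\dots,\zeta_m+\xi_m,\sum_j\zeta_j+\xi_0)$. Then
$$I(\zeta;O)=\frac{m-1}2\log_2\Big(1+\frac{d'}d\Big)+\frac12\log_2\Big(1+\frac{(m+1)d'}d\Big)\le\frac m2\log_2\frac1\rho+\frac12\log_2(m+1)<mR.$$
The quantities $I_l=I(\zeta_l;O\mid\zeta_{l+1},\dots,\zeta_m)$ sum to $I(\zeta;O)$.

On a block of coordinates, give mask $l$ a codebook of rate slightly above $I_l$. Replace the coded masks by ideal ones in the order $l=1,\dots,m$. At step $l$, the later masks contribute an independent additive term, which cannot increase total variation. The rest is a memoryless Gaussian channel with information $I_l$. By Fact 2, the codebooks can be chosen so that each step costs $o(1)$.

Now split the coordinates into $m$ nearly equal blocks. Rotate the roles of the domains between blocks, using independent key bits in each. Every domain then needs a rate arbitrarily close to $\frac1m\sum_lI_l<R$.

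In both arrangements the noise is independent of the data, so the approximation is uniform. The protocol is $(\epsilon,f(t)+o(1))$-DP. ∎

**Proof of Theorem 1.** For the upper bounds, apply Proposition 1. Let $\rho$ decrease to its threshold and $md$ decrease to $\sigma^2(1+(m-1)\rho)$. If the threshold is at least 1, omit the masks and the server's message. The resulting error $m\sigma^2$ satisfies the claimed bound.

For the lower bounds, merge the trusted server with domain $m$. With server keys, put $K=(K_1,\dots,K_{m-1})$ and regard $K_m$ as private to the merged party. In both arrangements $H(K)\le M'R$.

Suppose that for infinitely many $M$ a private protocol has error at most $V$, where $V<\sigma^2\Gamma$ and $\Gamma=\Gamma(R)$. Fix $\tau>0$ so that $\bar d=V/m+\tau$ satisfies
$$\Gamma/(m\bar d)>t_0. \tag{4}$$

*Step 1: A random dataset.* By Assumption 2, choose integers $\nu,n_0$ with $\nu/M\to\infty$, $n_0\to\infty$ and $\nu n_0\le n$. Take the unit vectors $u_1,\dots,u_\nu$ of Lemma 1.

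For each domain $j$ and each $i$, reserve $n_0$ records and draw $k_{ji}$ independently and uniformly from $\{0,\dots,n_0\}$. Set the first $k_{ji}$ of these records to $u_i/2$ and the rest to $-u_i/2$. All other records are zero. Let $X=(X_1,\dots,X_m)$ be the domain sums.

Increasing $k_{ji}<n_0$ by one changes one record and adds $u_i^{(j)}$ to $X$. Apply DP to each such pair of datasets and average. For every measurable $\varphi$ with values in $[0,1]$,
$$\mathbb E\,\varphi(\Pi,X+u_i^{(j)})\le e^\epsilon\,\mathbb E\,\varphi(\Pi,X)+\delta+\frac1{n_0+1}. \tag{5}$$

*Step 2: Accuracy localizes $X$.* Given $K$, the parties' private states are independent. Conditioning on a message, which depends only on one party's state, $K$ and the public past, preserves this independence. By induction, $X_1,\dots,X_m$ are independent given $(\Pi,K)$.

Let $c(\Pi,K)=\mathbb E[X\mid\Pi,K]$. Since $\hat s$ is part of $\Pi$,
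$$\sum_j\mathbb E\|X_j-c_j\|^2=\mathbb E\Big\|\sum_j(X_j-c_j)\Big\|^2\le MV.$$
Also $\|P_\perp y\|^2=\sum_j\|y_j\|^2-\frac1m\|\sum_jy_j\|^2$ for every $y$. Hence $\mathbb E\|P_\perp(X-c)\|^2\le M'V/m$.

With $p_k=\Pr[K=k]$, define
$$a=\tau+\frac{\|\sum_jX_j-\hat s\|^2}{mM},\qquad b_k=\tau+\frac{\|P_\perp(X-c(\Pi,k))\|^2}{M'},\qquad b=b_K,\qquad \iota=\frac{\log_2(1/p_K)}{M'}.$$
Then
$$\mathbb Ea\le\bar d,\qquad\mathbb Eb\le\bar d,\qquad\mathbb E\iota\le R. \tag{6}$$

*Step 3: A vector field.* Put
$$\lambda(\Pi,X)=M\Big(1-\frac2M\Big)^2\Big[\frac1a+(m-1)\sup_k\frac{p_k^{2/M'}}{b_k}\Big].$$
Lemma 3 gives a bounded $g$ such that
$$\mathbb E(\lambda-\Psi_g)_+\le1,\qquad\mathbb E\|g(\Pi,X+Z)\|^2=O(M). \tag{7}$$
By Cauchy–Schwarz, $\mathbb ES_j$ and $\mathbb EA_j^2$ are bounded. The vector $(a,b,\iota,(A_j,S_j)_j)$ is therefore tight. Pass to a subsequence on which it converges in law, and mark the limits with a tilde. The bounds (6) persist by Fatou's lemma.

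Let $t_j=\tilde A_j^2/\tilde S_j$ for $1\le j\le m$, with $0/0=0$ and $x/0=\infty$ for $x>0$. Then $t_j\ge2\tilde A_j-\tilde S_j$. Take $k=K$ in the supremum defining $\lambda$, and note that $p_K^{2/M'}=4^{-\iota}$. Dividing by $M$ in (3) and (7) gives, almost surely,
$$\sum_jt_j\ge\frac1{\tilde a}+\frac{(m-1)4^{-\tilde\iota}}{\tilde b}. \tag{8}$$

*Step 4: A test for each domain.* Let $u$ be uniform on $u_1,\dots,u_\nu$ and independent of $(\Pi,X)$. Consider the statistic $(A_j,S_j,\langle v_j,u\rangle)$.

At $(\Pi,X)$, Lemma 1(i) shows that it converges in law to $(\tilde A_j,\tilde S_j,\tilde S_j^{1/2}\chi)$, where $\chi$ is an independent standard normal. At $(\Pi,X+u^{(j)})$, Lemma 4 shows that it converges to $(\tilde A_j,\tilde S_j,\tilde A_j+\tilde S_j^{1/2}\chi)$.

Average (5) over $i$ and take limits. For continuous $\varphi:\mathbb R^3\to[0,1]$,
$$\mathbb E\,\varphi(\tilde A_j,\tilde S_j,\tilde A_j+\tilde S_j^{1/2}\chi)\le e^\epsilon\,\mathbb E\,\varphi(\tilde A_j,\tilde S_j,\tilde S_j^{1/2}\chi)+\delta.$$
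Approximation in $L^1$ of the sum of the two laws extends this to Borel $\varphi$. Given $(\tilde A_j,\tilde S_j)$, choose the likelihood-ratio test between the two Gaussians. Fact 1 yields
$$\mathbb Ef(t_j)\le\delta\qquad(1\le j\le m). \tag{9}$$

*Step 5: The contradiction.* Put $\alpha=(m-1)4^{-R}/\Gamma$, so that $1-\alpha=1/\Gamma$. The right side of (8) equals
$$\frac\Gamma{\bar d}\Big[(1-\alpha)\frac{\bar d}{\tilde a}+\alpha\,4^{R-\tilde\iota}\,\frac{\bar d}{\tilde b}\Big].$$
For $x>0$ we have $e^y/x\ge1+y-\ln x\ge2+y-x$. The bracket is therefore at least
$$\Lambda=2-(1-\alpha)\frac{\tilde a}{\bar d}-\alpha\frac{\tilde b}{\bar d}+\alpha(R-\tilde\iota)\ln4.$$
By (6), $\mathbb E\Lambda\ge1$. Concavity of the logarithm gives $\alpha\ln4^R\le\ln(1-\alpha+\alpha4^R)=\ln(m/\Gamma)$. Hence $\Lambda\le2+\ln m$.

By (4), (8) and $t_j\ge0$, we have $\frac1m\sum_jt_j\ge(1+\eta)t_0\Lambda$ for every small constant $\eta>0$. We claim that, for $\eta$ small enough,
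$$\frac1m\sum_jf(t_j)\ge\delta+t_0f'(t_0)\big[(1+\eta)\Lambda-1\big]. \tag{10}$$

- Suppose all $t_j\le t_*$. Assumption 1 implies $t_0<t_*$. By convexity, $f(t_j)\ge\delta+f'(t_0)(t_j-t_0)$, and averaging gives (10).
- Otherwise the left side is at least $f(t_*)/m$. Then (10) follows from $\Lambda\le2+\ln m$ and the strict inequality in Assumption 1.

Taking expectations in (10) and using (9) gives $\delta\ge\delta+\eta\,t_0f'(t_0)$, a contradiction. ∎

**Proof of Corollary 1.**

*Part 1.* We spend the key on a final Newton step, as in the classical one-step estimator. Choose $\rho,d$ so that (1) gives $t<t_0$ and $md\le(1+\eta/2)\sigma^2\Gamma$. All earlier releases are keyless Gaussian releases by the domains, with total parameter $(t_0-t)/2$. Proposition 1 and Fact 1 give privacy for large $M$.

Fix such an $M$ and let $N\to\infty$. Below, $\tilde O$ hides powers of $\log N$ and constants independent of $N$. With probability at least $1-N^{-3}$, all $O(N)$ standard normals used have magnitude at most $\log N$. We work on this event.

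Spend half the keyless parameter on $N$ steps of gradient descent from $0$, with step size $1/\beta$, where $\beta$ bounds the Hessians. Each gradient has error $\tilde O(N^{-1/2})$. A step from $w$ with gradient error $e$ lowers $F$ by at least $(\|\nabla F(w)\|^2-\|e\|^2)/(2\beta)$. The iterate $w_0$ with the smallest released gradient therefore has $\|\nabla F(w_0)\|=\tilde O(N^{-1/2})$.

Spend the other half on estimates $\hat g$ and $\hat H$ of the gradient and Hessian at $w_0$. Both have error $\tilde O(1/N)$, and regularity gives $\|\hat H^{-1}\|\le2/\mu$. By Taylor's theorem, $w_1=w_0-\hat H^{-1}\hat g$ has $\|\nabla F(w_1)\|=\tilde O(1/N)$.

Run Algorithm 1 on the vectors $\nabla\ell(w_1;z)/(2G)$. After rescaling, it returns $\nabla F(w_1)+e$ with $\mathbb E\|e\|^2\le(1+\eta/2)\mathcal E$. Output
$$\hat w=w_1-\hat H^{-1}(\nabla F(w_1)+e).$$
This step has length $\tilde O(1/N)$, and along it the Hessian is within $\tilde O(N^{-1/2})$ of $\hat H$. Thus $\nabla F(\hat w)=-e+\tilde O(N^{-3/2})$. If $\hat H$ is singular, output $0$. The exceptional event contributes at most $G^2N^{-3}=o(\mathcal E)$.

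*Part 2.* Put $\gamma=\eta/4$ and $h(w)=\gamma G\sqrt{1+\|w\|^2}$. Take $\ell(w;z)=h(w)-\langle z,w\rangle$ with $\|z\|\le(1-\gamma)G$. Restrict to datasets in which only the first $M^2$ records of each domain may be nonzero.

For large $n$, the mean record satisfies $\|\bar z\|\le\gamma G/2$. Then $F\ge0$ and $F(0)=\gamma G$. Moreover, $\|\nabla F(w)\|\le\gamma G/4$ forces $\|w\|^2\le9/7$, and hence $\nabla^2F(w)\succeq(\gamma G/4)I$. These datasets are therefore regular with a common $\mu$.

Since $\nabla F(\hat w)=\nabla h(\hat w)-\bar z$, the public vector $\nabla h(\hat w)$ estimates $\bar z$ with error $\|\nabla F(\hat w)\|$. Apply Theorem 1 with $M^2$ records per domain and rescale. On some such dataset,
$$\mathbb E\|\nabla F(\hat w)\|^2\ge(1-\gamma)^2(1-o(1))\,\mathcal E\ge(1-\eta)\mathcal E. \qquad∎$$

### B. Lemmas and Auxiliary Results

**Lemma 1.** *If $\nu/M\to\infty$, there are unit vectors $u_1,\dots,u_\nu\in\mathbb R^M$, with $r_{il}=\langle u_i,u_l\rangle$, such that:*

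*(i) uniformly over unit vectors $e$, the empirical distribution function of $\sqrt M\langle e,u_i\rangle$ is within $o(1)$ of $\Phi$;*

*(ii) $\nu^{-2}\sum_{i\ne l}r_{il}^6=O(M^{-3})$;*

*(iii) the matrix $(r_{il}^2-1/M)_{i,l}$ has operator norm $o(\nu/M)$.*

*Proof.* Draw the $u_i$ independently and uniformly from the sphere. Halfspaces have VC dimension $M+1$. The expected largest gap between their empirical and true probabilities is thus $O(\sqrt{M/\nu})$ [21, Ch. 8]. The law of $\sqrt M\langle e,u_1\rangle$ does not depend on $e$ and tends to $\mathcal N(0,1)$. This gives (i) in expectation. Since $\mathbb Er_{12}^6\le15M^{-3}$, (ii) also holds in expectation.

For (iii), put $z_i=u_iu_i^\top-I/M$, so that $\langle z_i,z_l\rangle=r_{il}^2-1/M$. Let $\Sigma=\mathbb E\,z_1\otimes z_1$. For symmetric $B$,
$$\mathbb E(u_1^\top Bu_1)^2=\frac{(\operatorname{tr}B)^2+2\|B\|_F^2}{M(M+2)}.$$
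Hence $\|\Sigma\|\le2/M^2$. Also $\operatorname{tr}\Sigma\le1$.

Let $C$ be the matrix in (iii) with its diagonal set to zero, and expand $\mathbb E\operatorname{tr}C^4$. Each term with four distinct indices equals $\operatorname{tr}\Sigma^4\le8M^{-6}$. There are at most $2\nu^3$ other nonzero terms. By Hölder's inequality, each is at most $\mathbb EC_{12}^4=O(M^{-4})$. Thus $\mathbb E\|C\|^4=o((\nu/M)^4)$. The diagonal adds at most $1=o(\nu/M)$.

By Markov's inequality, some outcome satisfies all three bounds. ∎

For a density $q$, let $J(q)=\int\|\nabla q\|^2/q$ be its Fisher information. The next lemma follows from Hardy's inequality by a standard rearrangement.

**Lemma 2.** *Let $D\ge3$, let $c_k\in\mathbb R^D$, and let $p_k\ge0$ with $\sum_kp_k\le1$. If $Y$ has a smooth positive density $q$, then*
$$J(q)\ge(D-2)^2\,\mathbb E\sup_k\frac{p_k^{2/D}}{\|Y-c_k\|^2}.$$

*Proof.* Denote the supremum by $U(Y)$. The set $\{U>r^{-2}\}$ is a union of balls of radii $rp_k^{1/D}$. Its volume is at most that of one ball of radius $r$. The symmetric decreasing rearrangement therefore satisfies $U^*(y)\le\|y\|^{-2}$.

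Assume $J(q)<\infty$ and put $\psi=\sqrt q$. The Hardy–Littlewood, Hardy and Pólya–Szegő inequalities, in that order (see [20] for rearrangements), give
$$\int U\psi^2\le\int\frac{(\psi^*)^2}{\|y\|^2}\le\frac4{(D-2)^2}\int\|\nabla\psi^*\|^2\le\frac4{(D-2)^2}\int\|\nabla\psi\|^2=\frac{J(q)}{(D-2)^2}. \qquad∎$$

**Lemma 3.** *For $M\ge3$ and $\lambda$ as in Step 3, some bounded measurable $g$ satisfies (7).*

*Proof.* Let $\mathcal H$ be the set of functions $h(\Pi,X)$ with values in $[0,1]$. It is convex and weakly compact in $L^2$. Put
$$\mathcal L(h,g)=\mathbb E[h(\Psi_g-\lambda)].$$
Both $\Psi_g$ and $\lambda$ are bounded. So $\mathcal L$ is linear and weakly continuous in $h$, and concave in $g$.

Fix $h$ with $\mathbb Eh>0$, and let $\mathbb E_h$ denote expectation after reweighting by $h/\mathbb Eh$. Under this law $Z$ is still an independent Gaussian. With $Y=X+Z$, density of bounded functions in $L^2$ gives
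$$\sup_g\mathbb E_h\Psi_g=\tau^{-2}\,\mathbb E_h\big\|\mathbb E_h[Z\mid\Pi,Y]\big\|^2\ge\sum_{P\in\{P_\parallel,P_\perp\}}\tau^{-2}\,\mathbb E_h\big\|\mathbb E_h[PZ\mid\Pi,PY]\big\|^2.$$
The vector $-\mathbb E_h[PZ\mid\Pi,PY]/\tau$ is the score of the conditional density of $PY$ given $\Pi$. Each summand is therefore an expected Fisher information.

Apply Lemma 2 conditionally on $\Pi$, as follows.

- Identify $P_\parallel Y$ with $\sum_jY_j/\sqrt m\in\mathbb R^M$, and use the single center $\hat s/\sqrt m$. The squared distance to it has $Z$-average $Ma$.
- For $P_\perp Y$, use the centers $P_\perp c(\Pi,k)$ with weights $p_k$. The squared distance to center $k$ has $Z$-average $M'b_k$.

Jensen's inequality now yields
$$\sup_g\mathbb E_h\Psi_g\ge\mathbb E_h\Big[\frac{(M-2)^2}{Ma}+\frac{(M'-2)^2}{M'}\sup_k\frac{p_k^{2/M'}}{b_k}\Big]\ge\mathbb E_h\lambda.$$
Thus $\sup_g\mathcal L(h,g)\ge0$ for every $h\in\mathcal H$. By Fact 3, some $g$ has $\min_h\mathcal L(h,g)\ge-1$. This minimum equals $-\mathbb E(\lambda-\Psi_g)_+$, which proves the first bound in (7).

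Since $\lambda\ge0$, we get $\mathbb E\Psi_g\ge-1$. By (2), $\mathbb E\|g\|^2\le4mM/\tau+2$. ∎

**Lemma 4.** *Suppose $\mathbb E\|g(\Pi,X+Z)\|^2=O(M)$. Let $u$ be independent and uniform on the vectors of Lemma 1. Let primes denote evaluation at $(\Pi,X+u^{(j)})$ instead of $(\Pi,X)$. Then*
$$\mathbb E\|v_j'-v_j\|^2=o(M),\qquad\mathbb E(A_j'-A_j)^2=o(1),\qquad\mathbb E\big(\langle v_j'-v_j,u\rangle-A_j\big)^2=o(1).$$

*Proof.* Condition on $(\Pi,X)$, and put
$$Q=\mathbb E_Z\|g_j\|^2,\qquad B=\frac1\tau\mathbb E_Z[g_jZ_j^\top],\qquad L_u=\exp\Big(\frac{\langle Z_j,u\rangle}\tau-\frac1{2\tau}\Big).$$
Then $\operatorname{tr}B=MA_j$, and Bessel's inequality gives $\|B\|_F^2\le Q/\tau$. Shifting $Z$ by $u^{(j)}$ multiplies its density by $L_u$. Therefore
$$v_j'-v_j=\mathbb E_Z[g_jh^1_u],\qquad\tau M(A_j'-A_j)=\mathbb E_Z\langle g_j,h^2_u\rangle,$$
$$\langle v_j'-v_j,u\rangle-A_j=\mathbb E_Z\langle g_j,h^3_u\rangle+\langle B,h^4_u\rangle,$$
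with the four families below. The middle column gives the inner product of $h_{u_i}$ and $h_{u_l}$ in terms of $r=r_{il}$. It is taken in Gaussian $L^2$ for the first three families, and is the Frobenius product for the last.

| Family | Gram entry | $\lVert\text{Gram}\rVert/\nu$ |
|---|---|---|
| $h^1_u=L_u-1$ | $e^{r/\tau}-1$ | $o(1)$ |
| $h^2_u=(Z_j-u)L_u-Z_j$ | $(\tau M+r)e^{r/\tau}-\tau M$ | $o(M)$ |
| $h^3_u=u\,(L_u-1-\langle Z_j,u\rangle/\tau)$ | $r(e^{r/\tau}-1-r/\tau)$ | $o(1/M)$ |
| $h^4_u=uu^\top-I/M$ | $r^2-1/M$ | $o(1/M)$ |

The entries in the first three rows are $O(|r|)$, $O(M|r|)$ and $O(|r|^3)$. Bound each operator norm by the largest diagonal entry plus the Frobenius norm of the off-diagonal part. By Lemma 1(ii) and Hölder's inequality, the norms divided by $\nu$ are
$$O(\nu^{-1}+M^{-1/2}),\qquad O(M\nu^{-1}+M^{1/2}),\qquad O(\nu^{-1}+M^{-3/2}).$$
This gives the last column for these rows. The fourth row is Lemma 1(iii).

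In any Hilbert space, $\frac1\nu\sum_i\langle y,h_i\rangle^2\le\|y\|^2\,\|\text{Gram}\|/\nu$. Apply this to each family, coordinatewise for the first. The three conditional mean squares are $o(1)\,Q$, $o(1/M)\,Q$ and $o(1/M)\,Q$, with deterministic $o(\cdot)$ factors. Finally, $\mathbb EQ=O(M)$. ∎

**Fact 1** ([17], [18]). If Gaussians $P,P'$ have a common covariance and means at squared Mahalanobis distance $t$, then $\sup_E[P(E)-e^\epsilon P'(E)]=f(t)$. An adaptive composition of Gaussian mechanisms whose fixed parameters sum to $t$ is $(\epsilon,f(t))$-DP.

**Fact 2** (Soft covering [14], [15]). Let a channel with a given input law have finite mutual information $I$, in bits, and let $R'>I$. There are codebooks of $2^{\lfloor kR'\rfloor}$ words of length $k$ with the following property as $k\to\infty$. The output of $k$ memoryless channel uses on a uniformly random codeword is within total variation $o(1)$ of the output on i.i.d. inputs.

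**Fact 3** (Minimax [19]). Let $\mathcal H$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal G$ be convex. If a real function $\mathcal L(h,g)$ is convex and lower semicontinuous in $h$, and concave in $g$, then $\min_h\sup_g\mathcal L=\sup_g\min_h\mathcal L$.
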